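# On the typical error of the alternating randomized block Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating randomized block Kaczmarz (ARBK) method solves $AXB=F$ by interlacing two Kaczmarz iterations. We determine what this interlacing costs in a single run. For blocks in general position, we prove that the logarithm of the error equals a last-passage time built from the two one-sided iterations, up to a polylogarithmic term. This yields the almost sure rate and the limit laws of the error and of the iteration count. When $B=A^T$, the limit is the largest eigenvalue of a $2\times2$ GUE matrix, and alternation is worse than solving the two subproblems in turn by a factor $\exp(\Theta(\sqrt k))$ after $k$ steps. Using the same block on both sides removes this loss. For tensor equations with many directions, the limit is the Tracy–Widom law.

## 1. Introduction

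Fitting a tensor-product surface to gridded data leads to the matrix equation
$$AXB=F,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times q}$ are collocation matrices. If both coordinate directions use the same nodes and basis, then $B=A^T$.

The randomized Kaczmarz method [18] and its block form [15] have been adapted to (1.1) in several ways; see [16, 20]. One approach splits (1.1) into $AY=F$ and $XB=Y$ and takes one step on each in turn. Such interlacing was proposed for factorized systems by Ma, Needell and Ramdas [13]. Xing, Bao and Li [22] applied it to (1.1) with single rows and columns (CME-RK), and Wu, Zhou and Tian [21] gave the block version, ARBK. The obvious alternative, mentioned in [13, 22], is to finish the first subproblem before starting the second. All three papers bound the mean square error. In their bounds, interlacing costs at most a factor linear in the iteration number.

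A mean square can be dominated by rare slow runs. For a single linear system, the behavior of individual runs is studied in [1, 2, 8]. We know of no such analysis for an interlaced method. This leads to our question: *what is the error of a typical ARBK run, and how much of it is caused by the alternation?*

Let $e^{\Lambda_1(t)}$ and $e^{\Lambda_2(t)}$ be the norms of the products of the first $t$ row and column projections. We show that the relative error after $k$ steps satisfies
$$\log \mathrm{RSE}_k=\max_{0\le j\le k}\{\Lambda_1(j)+\Lambda_2(k)-\Lambda_2(j)\}+O(\log^{16}k).$$
Thus the method pays for the worst possible moment of handing its error from the first subproblem to the second. For $B=A^T$, its error exceeds that of the sequential method by a factor whose logarithm is asymptotically distributed as $\sigma\sqrt{k/2}\,|g|$, where $g$ is standard normal and $\sigma>0$.

Maxima of this kind are familiar from queues in series [10] and directed polymers [17]. Their connection with the Gaussian unitary ensemble (GUE) is due to [4, 12], and we use the Brownian approximation strategy of [3, 6, 10]. Non-Gaussian limits are also known for spectral radii of triangular products [14], and random matrix laws for halting times are known when the input matrix is random [9]. Here the data are fixed, the factors are singular, and the error is a sum of matrices that may cancel. The main step is to exclude cancellation, by a conditioning argument in the spirit of Littlewood and Offord that exploits the idempotence of projections.

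Section 2 describes the method and our hypothesis on the blocks. Section 3 contains the convergence theory, Section 4 gives examples, and Section 5 concludes.

We write $M^\dagger$, $\|M\|_2$ and $\|M\|_F$ for the pseudoinverse, the spectral norm and the Frobenius norm. The sine of the angle between the lines through $x$ and $x'$ is $\delta(x,x')$, and $\Rightarrow$ denotes convergence in distribution. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\log^2k}$. This property is preserved by intersections of polynomially many events with common constants.

## 2. The ARBK method

### 2.1. The iteration and its mean square bound

Let $A$ and $B^T$ have full column rank, and let $X^*$ solve (1.1). Put
$$E=X^{(0)}-X^*,\qquad \mathrm{RSE}_k=\|X^{(k)}-X^*\|_F/\|E\|_F.$$

**Algorithm 1** (ARBK [21]). Set $Y^{(0)}=X^{(0)}B$. For $k=1,2,\dots$, draw a row block $U_k\in S$ and a column block $V_k\in T$ independently from fixed distributions, and compute
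$$Y^{(k)}=Y^{(k-1)}+A_{U_k,:}^\dagger\big(F_{U_k,:}-A_{U_k,:}Y^{(k-1)}\big),$$
$$X^{(k)}=X^{(k-1)}+\big(Y^{(k)}_{:,V_k}-X^{(k-1)}B_{:,V_k}\big)B_{:,V_k}^\dagger .$$

For uniform sampling from partitions, the estimate in [21] is
$$\mathbb E\,\mathrm{RSE}_k^2\le\tilde\gamma^k+\frac{\sigma_{\max}^2(B)}{|T|\alpha_B}\sum_{j=1}^k\hat\gamma^j\tilde\gamma^{k-j}.\tag{2.1}$$
Here $\hat\gamma=1-\sigma_{\min}^2(A)/(|S|\beta_A)$ and $\tilde\gamma=1-\sigma_{\min}^2(B)/(|T|\beta_B)$, and $\alpha_B,\beta_A,\beta_B$ are paving bounds.

### 2.2. The method in $d$ directions

The analysis is no harder for a tensor $X$ with $d$ indices. A matrix with subscript $r$ is written on the left and acts on the $r$th index, so matrices with different subscripts commute. Consider the consistent equation $A_1\cdots A_dX=F$, where each $A_r$ has full column rank. Equation (1.1) is the case $d=2$, $A_1=A$, $A_2=B^T$.

Put $Y_0^{(k)}=F$ and $Y_r^{(0)}=A_{r+1}\cdots A_dX^{(0)}$. In step $k$, for $r=1,\dots,d$, draw a block $U\in S_r$ independently of all other draws and set
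$$Y_r^{(k)}=Y_r^{(k-1)}+(I_{r,U}A_r)^\dagger I_{r,U}\big(Y_{r-1}^{(k)}-A_rY_r^{(k-1)}\big),$$
where $I_{r,U}$ selects the rows in $U$. The output is $X^{(k)}=Y_d^{(k)}$.

Let $P_{r,U}$ be the orthogonal projector onto the row space of $I_{r,U}A_r$, and let $L_{r,U}=I-P_{r,U}$. Write $P_r^{(k)}$ and $L_r^{(k)}$ for the projectors drawn in step $k$. By induction, $Y_r^{(k)}=A_{r+1}\cdots A_d(X^*+E_r^{(k)})$, where
$$E_r^{(k)}=L_r^{(k)}E_r^{(k-1)}+P_r^{(k)}E_{r-1}^{(k)},\qquad E_0^{(k)}=0,\qquad E_r^{(0)}=E\quad(r\ge1).\tag{2.2}$$
We define
$$\Pi_r(s,t]=L_r^{(t)}\cdots L_r^{(s+1)},\qquad \Lambda_r(t)=\log\|\Pi_r(0,t]\|_2,$$
with the empty product equal to $I$.

### 2.3. Regular index sets

Consider one direction and drop the subscript $r$. The blocks $U\in S$ have a common size $\tau<n$ and are drawn with probabilities $\omega_U\ge\omega>0$. Let $N_U$ be the null space of $A_{U,:}$.

**Definition 2.1.** The direction is *regular* if the following conditions hold.

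* **(R1)** $A_{U,:}A_{U',:}^T$ is nonsingular for all $U,U'\in S$.
* **(R2)** $\bigcap_U N_U=\{0\}$ and $\sum_U N_U=\mathbb R^n$.
* **(R3)** There is a block $U_*$, with null space $N_*$ and projector $L_*=L_{U_*}$, such that the symmetric operators $K_U=L_*P_U|_{N_*}$ have no common invariant subspace other than $\{0\}$ and $N_*$, and one of them has a simple largest eigenvalue.

**Proposition 2.2.** *Let $2\tau\le n\le m$, and let $S$ partition the rows into at least three blocks of size $\tau$. Then the direction is regular for Lebesgue-almost every $A$.*

*Proof.* We strengthen (R3) to two properties: the $K_U$ generate the algebra of all operators on $N_*$, and one $K_U$ has $\tau$ distinct positive eigenvalues. Where the blocks have full rank, the projectors are rational functions of $A$. Each required property is then expressed by the nonvanishing of a minor or a discriminant. It therefore suffices to give one example for each property separately.

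The row spaces of the blocks can be prescribed freely. Equal row spaces give (R1). The two parts of (R2) can be arranged because $m\ge n$ and $2\tau\le n$.

For (R3), fix $N_*$ and an orthonormal basis $e_1,\dots,e_\tau$ of $N_*^\perp$. Given orthonormal $b_i\in N_*$ and numbers $c_i\in[0,1)$, the row space spanned by the vectors $\sqrt{c_i}\,b_i+\sqrt{1-c_i}\,e_i$ gives $K_U=\sum_{i\le\tau}c_ib_ib_i^T$. This provides distinct positive eigenvalues and settles the case $\dim N_*=1$.

Otherwise, choose a basis of unit vectors $b_i$ of $N_*$, divided into between $2$ and $|S|-1$ groups of size at most $\tau$. Make the inner products zero within each group and equal to a small positive number between groups. Assign the groups to different blocks other than $U_*$, with distinct positive $c_i$. The generated algebra contains every $b_ib_i^T$, and hence, by multiplication, every $b_ib_j^T$. ∎

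From now on all directions are regular. Constants $C,c>0$ may change from line to line and depend only on the matrices, blocks and probabilities. When $d$ grows, these data are taken from a fixed finite list.

## 3. Convergence analysis of the ARBK method

We first give five lemmas about a single direction. The first collects classical results.

**Lemma 3.1.** *Let $M_1,M_2,\dots$ be i.i.d. invertible operators on a Euclidean space, with $\mathbb E\max(\|M_1\|_2,\|M_1^{-1}\|_2)^a<\infty$ for some $a>0$. Suppose that the semigroup generated by their support preserves no finite union of proper nonzero subspaces. Suppose also that its Zariski closure contains an operator with a simple dominant eigenvalue. Then there are $C,c,\alpha>0$ and a stationary measure $\nu$ on projective space such that, for all unit $x,x',y$ and all $\epsilon>0$,*
$$\mathbb E\,\delta(M_j\cdots M_1x,\,M_j\cdots M_1x')\le Ce^{-cj},\qquad \nu\{z:|y^Tz|\le\epsilon\|z\|\}\le C\epsilon^\alpha .$$

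Proximality passes from the Zariski closure to the semigroup by the Goldsheid–Margulis theorem [11]. The first estimate is due to Le Page [7, Part A, §V.2], and the second to Guivarc'h [5, Theorem 14.1].

Let $\Sigma$ be the set of unit vectors in $\bigcup_UN_U$, and abbreviate $\Pi_t=\Pi(0,t]$. By (R1), $L_{U'}$ is injective on $N_U$. Hence there is $\kappa\in(0,1)$ such that, for $x,x'\in\Sigma$ and $U\in S$,
$$\|L_Ux\|\ge\kappa,\qquad \delta(L_Ux,L_Ux')\le\kappa^{-2}\delta(x,x').\tag{3.1}$$
In particular, the increments of $\Lambda$ lie in $[\log\kappa,0]$.

**Lemma 3.2.** *For $x,x',y\in\Sigma$ and integers $t\ge u\ge1$,*
$$\mathbb E\,\delta(\Pi_tx,\Pi_tx')\le Ce^{-ct},\qquad \mathbb P\big(|y^T\Pi_tx|<e^{-u}\|\Pi_t\|_2\big)\le Ce^{-cu}.$$

*Proof.* Let $s_0<s_1<\cdots$ be the times at which $U_*$ is drawn, and put $M_j=\Pi(s_{j-1},s_j]|_{N_*}$. These operators are i.i.d., with $\|M_j\|_2\le1$ and $\|M_j^{-1}\|_2\le\kappa^{-(s_j-s_{j-1})}$. The moment condition of Lemma 3.1 follows.

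Their support contains the positive definite operators $I-K_U$. Each of these permutes the maximal subspaces of any invariant finite union, so some power of it fixes every such subspace. A positive definite operator is a polynomial in any of its positive powers. Hence these subspaces are invariant under every $K_U$, and (R3) excludes the union. The Zariski closure is a group, so it contains $(I-K_U)^{-1}$, which has a simple dominant eigenvalue for some $U$. Thus Lemma 3.1 applies.

Fix a small $\epsilon_0>0$. Outside an event of probability $Ce^{-ct}$, the last visit $s_j\le t$ satisfies $j\ge\omega t/2$ and $t-s_j\le\epsilon_0t$. Write $x_j=\Pi_{s_j}x$ and $x_j'=\Pi_{s_j}x'$. Then (3.1) gives
$$\delta(\Pi_tx,\Pi_tx')\le\kappa^{-2\epsilon_0t}\sum_{j\ge\omega t/2}\delta(x_j,x_j').$$
For small $\epsilon_0$, Lemma 3.1 proves the first assertion.

Next put $y_{j,i}=L_*\Pi(s_j,s_j+i]^Ty$. This vector is independent of $x_j$ and has norm at least $\kappa^{i+1}$. Take $\epsilon_0$ so small that $\kappa^{\epsilon_0}\ge e^{-1/2}$. Outside the same exceptional event, the inequality $|y^T\Pi_tx|<e^{-t}\|\Pi_tx\|$ implies
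$$|y_{j,i}^Tx_j|\le\kappa^{-1}e^{-t/2}\|y_{j,i}\|\,\|x_j\|$$
for some $\omega t/2\le j\le t$ and $i\le\epsilon_0t$. Compare $x_j$ with a $\nu$-stationary trajectory driven by the same operators. The two estimates of Lemma 3.1 bound the probability of each such event by $Ce^{-ct}$. We sum over $(j,i)$ and then apply the result to the last $u$ steps, conditionally on the earlier ones. This gives
$$\mathbb P\big(|y^T\Pi_tx|<e^{-u}\|\Pi_tx\|\big)\le Ce^{-cu}\qquad(u\le t).\tag{3.2}$$

Finally, let $\mathcal B$ be a union of orthonormal bases of the spaces $N_U$. The matrices $\Pi_t^T$ and $\Pi_t$ have the same law. Apply (3.2) to both, with $\lfloor u/3\rfloor$ in place of $u$. Except with probability $Ce^{-cu}$,
$$|y^T\Pi_tx|\ge e^{-u/3}\max_{z\in\mathcal B}|x^T\Pi_t^Tz|\ge e^{-2u/3}\max_{z\in\mathcal B}\|\Pi_t^Tz\|\ge e^{-2u/3}n^{-1/2}\|\Pi_t\|_2 .$$
This proves the second assertion for large $u$, and $C$ absorbs the remaining values. ∎

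We record two consequences. Let $H$ be a fixed matrix whose columns lie in one space $N_U$. Let $H'$ be either $I$ or a fixed matrix whose rows lie in one space $N_{U'}$. Testing on leading singular vectors shows that, for $t\ge u$ and except with probability $Ce^{-cu}$,
$$\|H'\Pi_tH\|_F\ge n^{-1/2}e^{-u}\|H'\|_2\|\Pi_t\|_2\|H\|_F.\tag{3.3}$$
The constants do not depend on the number of columns of $H$.

Now take $u=\lceil\log^2k\rceil$ and apply (3.3) to $\Pi(s,t]$, conditionally on $H=\Pi_s$. Use (3.1) instead if $t-s<u$. It follows that w.o.p.
$$0\le\log\|\Pi(s,t]\|_2-\big(\Lambda(t)-\Lambda(s)\big)\le Cu\qquad(0\le s\le t\le k).\tag{3.4}$$
The left inequality is submultiplicativity and always holds.

**Lemma 3.3.** *For $z\in\mathbb R$, $v\ge0$ and $t\ge1$, we have $\mathbb P(|\Lambda(t)-z|\le v)\le C(1+v)/\sqrt t$.*

*Proof.* After the first draw, generate the blocks as follows. With probability $\omega/2$, repeat the current block. Otherwise take one step of an auxiliary Markov chain with transition probabilities
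$$\frac{\omega_{U'}-\frac\omega2\mathbf 1_{U=U'}}{1-\omega/2}\ge\frac\omega2 .$$
Repeats do not change the product. Hence $\Lambda(t)$ has the law of $\Lambda'(1+\beta)$, where $\Lambda'$ is the log norm for the auxiliary chain and $\beta\sim\mathrm{Bin}(t-1,1-\omega/2)$ is independent of it. Every atom of $\beta$ has mass at most $C/\sqrt t$.

The process $\Lambda'$ is nonincreasing. By (R2), a product containing all the $L_U$ has norm less than one. So in any $|S|$ steps, $\Lambda'$ drops by at least $c$ with conditional probability at least $(\omega/2)^{|S|}$. The expected time it spends in $[z-v,z+v]$ is therefore at most $C(1+v)$. Summing over the values of $\beta$ proves the lemma. ∎

**Lemma 3.4.** *There are $\lambda,\sigma>0$ and, on an enlarged probability space, a standard Brownian motion $W$ such that w.o.p.*
$$\sup_{0\le t\le k}|\Lambda(\lfloor t\rfloor)+\lambda t-\sigma W(t)|\le Ck^{1/4}\log^2k.$$

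*Proof.* We use the standard martingale approximation. Fix $x\in\Sigma$. The vectors $x_t=\Pi_tx/\|\Pi_tx\|$ form a Markov chain on $\Sigma$. Let $\mathcal M$ be its transition operator. If $f$ is Hölder continuous with exponent $\gamma\le1$ for $\delta$, then Lemma 3.2 and (3.1) give
$$|\mathcal M^tf(x)-\mathcal M^tf(x')|\le C\min\{e^{-ct},\kappa^{-2t}\delta(x,x')\}^\gamma\le Ce^{-c't}\delta(x,x')^{\gamma'}$$
for some $c',\gamma'>0$. Thus $\mathcal M^tf$ converges exponentially to a constant $\bar f$. The function $\psi_f=\sum_{t\ge0}(\mathcal M^tf-\bar f)$ is Hölder continuous and satisfies $\psi_f-\mathcal M\psi_f=f-\bar f$.

Take $f(x)=\mathbb E\log\|L_Ux\|$ and $\lambda=-\bar f$. The variables
$$\xi_i=\log\|L^{(i)}x_{i-1}\|+\lambda+\psi_f(x_i)-\psi_f(x_{i-1})$$
are bounded martingale differences. Their partial sums differ from $\log\|\Pi_tx\|+\lambda t$ by $O(1)$. By Lemma 3.2 and (3.1), they differ from $\Lambda(t)+\lambda t$ by $O(\log^2k)$ for all $t\le k$, w.o.p.

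The conditional variance of $\xi_i$ is $h(x_{i-1})$ for a Hölder function $h$. Put $\sigma^2=\bar h$. The same decomposition for $h$ and Azuma's inequality give
$$\Big|\sum_{i\le t}h(x_{i-1})-\sigma^2t\Big|\le\sqrt k\log k\qquad(t\le k)$$
w.o.p. Embed the conditional laws of the $\xi_i$ successively in a Brownian motion $W'$ by Skorokhod's construction, drawing each block from its conditional law given $\xi_i$ and the past. Then $\sum_{i\le t}\xi_i=W'(\theta_t)$. The increment $\theta_i-\theta_{i-1}$ has conditional mean $h(x_{i-1})$ and is dominated by the exit time from a fixed interval.

Bernstein's inequality now gives $|\theta_t-\sigma^2t|\le2\sqrt k\log k$ for all $t\le k$, w.o.p. Gaussian tail bounds for the increments of $W'$ yield the stated estimate with $W'(\sigma^2t)$ in place of $\sigma W(t)$.

If $\sigma=0$, this estimate contradicts Lemma 3.3. So $\sigma>0$, and we rescale $W'$. Finally, $\lambda>0$ because stretches containing all blocks occur with positive frequency. ∎

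The next lemma is the key step. Its input sequence is arbitrary.

**Lemma 3.5** (No cancellation). *Let $E^{(0)},\bar E,D^{(1)},D^{(2)},\dots$ be deterministic matrices of the same size, with $n$ rows, and let*
$$E^{(j)}=L^{(j)}E^{(j-1)}+P^{(j)}D^{(j)}.$$
*Let $u\ge1$ be an integer, and let $t=j_0>j_1>\dots>j_{u^2}\ge1$ satisfy $j_{i-1}-j_i\ge u^5+3$. Then, except with probability $Ce^{-cu}$,*
$$\|E^{(t)}-\bar E\|_F\ge ce^{-u}\min_{1\le i\le u^2}\|\Pi(j_i+2,t]\|_2\,\|\Delta_i\|_F,\qquad \Delta_i=D^{(j_i+1)}-D^{(j_i)}.$$

*Proof.* We may assume that $u$ is large and that every $\Delta_i$ is nonzero. By (R2), both $\sum_UP_U$ and $\sum_UL_U$ are positive definite. So there are blocks $a_i\ne a_i'$ such that $z_i=L_{a_i'}P_{a_i}\Delta_i$ satisfies $\|z_i\|_F\ge c\|\Delta_i\|_F$. Put $Z_i=\Pi(j_i+2,t]z_i$.

*Step 1: isolating independent summands.* Call $i$ *active* if the blocks at times $j_i,j_i+1,j_i+2$ are $(a_i,a_i,a_i')$ or $(a_i,a_i',a_i')$. Dropping the index $i$, idempotence shows that these two patterns give, respectively,
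$$E^{(j+2)}=L_{a'}L_aE^{(j-1)}+L_{a'}P_aD^{(j+1)}+P_{a'}D^{(j+2)},$$
$$E^{(j+2)}=L_{a'}L_aE^{(j-1)}+L_{a'}P_aD^{(j)}+P_{a'}D^{(j+2)}.$$
The two affine maps have the same linear part and differ by $z_i$.

Let $\mathcal G$ be generated by the set of active indices and by all blocks except the middle blocks of the active triples. Then
$$E^{(t)}=E'+\sum_{i\text{ active}}\varepsilon_iZ_i,\tag{3.5}$$
where $E'$ and all $Z_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\varepsilon_i\in\{0,1\}$ are independent, and each value has probability at least $\omega$.

*Step 2: finding separated scales.* Examine $i=1,2,\dots,u^2$ in order. Select $i$ if it is active and $\log\|Z_i\|_F$ is at distance greater than $1$ from all previously selected values. Stop after $u$ selections.

Condition on the blocks at times $\ge j_{i-1}$, which determine the earlier selections. Write
$$Z_i=H'\,\Pi(j_i+2,j_{i-1}-1]\,z_i,\qquad H'=\Pi(j_{i-1}-1,t].$$
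The middle product has length at least $u^5$ and is independent of the conditioning. By (3.3), except with probability $Ce^{-cu}$, the value $\log\|Z_i\|_F$ lies within $u+C$ of a fixed number plus the log norm of this product. By Lemma 3.3, it is within $1$ of a selected value with probability at most
$$Ce^{-cu}+u\cdot Cu^{-3/2}\le\tfrac12 .$$
Activity of $i$ is independent of this event and has probability at least $2\omega^3$. Each examination therefore succeeds with conditional probability at least $\omega^3$. Fewer than $u$ indices are selected with probability at most $u(1-\omega^3)^u$.

*Step 3: counting.* The selected set is $\mathcal G$-measurable. Suppose it has $u$ elements, with norms $\rho_1<\dots<\rho_u$. Since $\rho_{l+1}\ge2\rho_l$, we have $\rho_l-\sum_{i<l}\rho_i\ge\rho_1$. Thus any two distinct subset sums of the selected $Z_i$ are at distance at least $\rho_1$.

Condition on $\mathcal G$ and on the unselected $\varepsilon_i$. By (3.5), at most one choice of the selected $\varepsilon_i$ gives $\|E^{(t)}-\bar E\|_F<\rho_1/2$. That choice has probability at most $(1-\omega)^u$.

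Finally, (3.3) gives $\|Z_i\|_F\ge ce^{-u}\|\Pi(j_i+2,t]\|_2\|\Delta_i\|_F$ for all $i$, except with probability $Cu^2e^{-cu}$. ∎

We now turn to the full method. Define the last-passage time
$$G_d(k)=\max_{0=t_0\le t_1\le\dots\le t_d=k}\ \sum_{r=1}^d\big(\Lambda_r(t_r)-\Lambda_r(t_{r-1})\big),$$
where the $t_r$ are integers, and put $\eta=\min_{U\in S_1}\|L_{1,U}E\|_F/\|E\|_F$. The condition $\eta>0$ says that no single step solves the first subproblem.

**Theorem 3.6.** *Let $\eta>0$ and $d\le\sqrt k$. Then w.o.p.*
$$G_d(k)+\log\eta-Cd\log^{16}k\ \le\ \log\mathrm{RSE}_k\ \le\ G_d(k)+Cd\log^2k.$$
*The upper bound does not require independence between directions.*

*Proof.* Let $\|E\|_F=1$, let $k$ be large, and put $u=\lceil\log^2k\rceil$ and $w=u^8$. Take $\kappa$ and $\omega$ common to all directions. We have $G_1=\Lambda_1$ and
$$G_r(t)=\max_{0\le j\le t}\{G_{r-1}(j)+\Lambda_r(t)-\Lambda_r(j)\}.$$

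*Upper bound.* Unrolling (2.2) gives
$$E_r^{(t)}=\Pi_r(0,t]E+\sum_{j=1}^t\Pi_r(j,t]P_r^{(j)}E_{r-1}^{(j)}.\tag{3.6}$$
On the event that (3.4) holds in every direction, induction on $r$ yields $\log\|E_r^{(t)}\|_F\le G_r(t)+Cru$ for all $t\le k$.

*Lower bound.* Put $\tilde G_1=\Lambda_1$ and, for $t\ge rw$,
$$\tilde G_r(t)=\max_{rw\le j\le t}\{\tilde G_{r-1}(j)+\Lambda_r(t)-\Lambda_r(j)\}.$$
These functions are nonincreasing, by induction from the identity
$$\tilde G_r(t+1)=\max\{\tilde G_r(t)+\Lambda_r(t+1)-\Lambda_r(t),\ \tilde G_{r-1}(t+1)\}.$$
The same identity for $G_r$ shows that its increments lie in $[\log\kappa,0]$.

In a maximizer for $G_d(k)$, replace each $t_r$ with $1\le r<d$ by $\max(t_r,dw)$. This changes only the first $dw$ increments in the sum, so
$$\tilde G_d(k)\ge G_d(k)-dw|\log\kappa|.\tag{3.7}$$

Let $C_0=|\log\kappa|+2$. Let $\mathcal A_r$ be the event that, for all $rw\le t\le k$,
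$$\min\big\{\|E_r^{(t)}\|_F,\ \|E_r^{(t)}-E_{r-1}^{(t+1)}\|_F\big\}\ge\eta\exp\big(\tilde G_r(t)-C_0rw\big).$$
For $r=1$, both terms equal $\|\Pi_1(1,t]L_1^{(1)}E\|_F$. Thus $\mathcal A_1$ holds w.o.p. by (3.3). We claim that $\mathbb P(\mathcal A_{r-1}\setminus\mathcal A_r)\le Ce^{-cu}$, uniformly in $r$.

Put $D^{(j)}=E_{r-1}^{(j)}$. By (2.2),
$$D^{(j)}-D^{(j+1)}=P_{r-1}^{(j+1)}\big(E_{r-1}^{(j)}-E_{r-2}^{(j+1)}\big).$$
The bracket is determined by the directions below $r-1$ and the first $j$ blocks of direction $r-1$. Given these, the projector retains a fraction $c$ of its norm with probability at least $\omega$, by (R2). Call $j$ *productive* when this happens. W.o.p., every $u$ consecutive integers in $[1,k]$ include a productive one.

Condition on the directions below $r$, and assume this event and $\mathcal A_{r-1}$. Fix $rw\le j\le t\le k$. Since $u^2(u^5+u+3)\le w$, there are productive times $j_1>\dots>j_{u^2}$ in $[j-w,\,j-u^5-3]$ with gaps at least $u^5+3$. By $\mathcal A_{r-1}$ and monotonicity,
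$$\|D^{(j_i+1)}-D^{(j_i)}\|_F\ge c\eta\exp\big(\tilde G_{r-1}(j)-C_0(r-1)w\big).$$
By submultiplicativity and (3.1),
$$\log\|\Pi_r(j_i+2,t]\|_2\ge\Lambda_r(t)-\Lambda_r(j)-w|\log\kappa|.$$

Apply Lemma 3.5 in direction $r$, viewing tensors as matrices whose rows are labeled by the $r$th index. Use it once with $\bar E=0$ and once with $\bar E=D^{(t+1)}$. Both norms in the definition of $\mathcal A_r$ are then at least
$$\eta\exp\big(\tilde G_{r-1}(j)+\Lambda_r(t)-\Lambda_r(j)-C_0rw\big),$$
except with probability $Ce^{-cu}$. A union bound over $(j,t)$ proves the claim. Hence $\mathcal A_d$ holds w.o.p., and (3.7) completes the proof. ∎

Let $\lambda_r,\sigma_r,W_r$ be given by Lemma 3.4, with the $W_r$ independent. Put $\lambda=\min_r\lambda_r$ and $R=\{r:\lambda_r=\lambda\}$. Define
$$\Xi=\max\sum_{r\in R}\sigma_r\big(W_r(t_r)-W_r(t_{r-1})\big),$$
where the maximum is over real $0=t_0\le\dots\le t_d=1$ with $t_r=t_{r-1}$ for $r\notin R$.

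Let $\Theta_d$ be the largest eigenvalue of a $d\times d$ Hermitian matrix with density proportional to $e^{-\mathrm{Tr}(H^2)/2}$. If $\sigma_r=\sigma$ for all $r\in R$, then $\Xi$ has the law of $\sigma\Theta_{|R|}$ by [4, 12]. Also, $d^{1/6}(\Theta_d-2\sqrt d)$ converges to the GUE Tracy–Widom law $\mathrm{TW}_2$ [19].

**Theorem 3.7.** *Let $\eta>0$, and let $d$ be fixed in (a) and (b).*

*(a) Almost surely $k^{-1}\log\mathrm{RSE}_k\to-\lambda$. Moreover,*
$$\frac{\log\mathrm{RSE}_k+\lambda k}{\sqrt k}\Rightarrow\Xi .$$

*(b) Suppose that $L_{1,U_1}P_{2,U_2}\cdots P_{d,U_d}E\ne0$ for all choices of blocks. Put $\mathrm{IT}_\epsilon=\min\{k:\mathrm{RSE}_k\le\epsilon\}$ and $k_\epsilon=\lambda^{-1}\log(1/\epsilon)$. As $\epsilon\to0$,*
$$\frac{\mathrm{IT}_\epsilon-k_\epsilon}{\sqrt{k_\epsilon}}\Rightarrow\frac{\Xi}{\lambda}.$$

*(c) Suppose that all directions have the same matrix, blocks and probabilities, and that $\eta$ stays bounded away from zero. If $d\to\infty$ with $d\le k^a$ for some $a<3/14$, then*
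$$\frac{\log\mathrm{RSE}_k+\lambda k-2\sigma\sqrt{dk}}{\sigma\sqrt k\,d^{-1/6}}\Rightarrow\mathrm{TW}_2 .$$

*Proof.* Define $\Gamma(k)$ as $G_d(k)$, but with real times and with $\sigma_rW_r(t)-\lambda_rt$ in place of $\Lambda_r(t)$. Theorem 3.6 and Lemma 3.4 give, w.o.p.,
$$|\log\mathrm{RSE}_k-\Gamma(k)|\le Cdk^{1/4}\log^2k+|\log\eta|.\tag{3.8}$$
In (c), $\Gamma(k)$ has the law of $-\lambda k+\sigma\sqrt k\,\Theta_d$, and the right side of (3.8) is $o(\sqrt k\,d^{-1/6})$. This proves (c).

Now fix $d$. By Borel–Cantelli, the difference in (3.8) is almost surely $O(k^{1/3})$. Also $\Gamma(k)/k\to-\lambda$ almost surely. By Brownian scaling, the process $(\Gamma(kt)+\lambda kt)/\sqrt k$, $0\le t\le2$, has the law of
$$\max_{0=t_0\le\dots\le t_d=t}\sum_r\Big[\sigma_r\big(W_r(t_r)-W_r(t_{r-1})\big)-\sqrt k(\lambda_r-\lambda)(t_r-t_{r-1})\Big].$$
A maximizer spends time $O(k^{-1/2})$ outside $R$. By uniform continuity of the $W_r$, this expression converges uniformly to a continuous process whose value at $1$ is $\Xi$. This proves (a).

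For (b), equation (2.2) gives $P_r^{(k)}E_r^{(k)}=P_r^{(k)}E_{r-1}^{(k)}$, and hence
$$P_2^{(k)}\cdots P_d^{(k)}E_d^{(k)}=\Pi_1(1,k]\,L_1^{(1)}P_2^{(k)}\cdots P_d^{(k)}E.\tag{3.9}$$
The right side is nonzero by (3.1). So no $\mathrm{RSE}_k$ vanishes, and $\mathrm{IT}_\epsilon\to\infty$ almost surely.

The error crosses $\epsilon$ at time $\mathrm{IT}_\epsilon$, and $G_d$ has bounded increments. Therefore $\Gamma(\mathrm{IT}_\epsilon)=-\lambda k_\epsilon+O(\mathrm{IT}_\epsilon^{1/3})$ almost surely. It follows that $\mathrm{IT}_\epsilon/k_\epsilon\to1$ and
$$\lambda(\mathrm{IT}_\epsilon-k_\epsilon)=\Gamma(\mathrm{IT}_\epsilon)+\lambda\,\mathrm{IT}_\epsilon+O(k_\epsilon^{1/3}).$$
The convergence of processes established above gives (b). ∎

We finally compare Algorithm 1 for $B=A^T$ with two methods that use the same number of block updates and the same row blocks $U_1,\dots,U_k$.

* The *sequential* method takes $k$ steps on $AY=F$. It then takes $k$ steps on $XB=Y^{(k)}$, starting from $X^{(0)}$ and using $V_1,\dots,V_k$.
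* The *shared* method is Algorithm 1 with $V_j=U_j$ for every $j$.

**Theorem 3.8.** *Let $B=A^T$, with the same regular blocks and probabilities on both sides. Assume that $L_UEP_V\ne0$ and $EL_V\ne0$ for all $U,V\in S$, which holds for almost every $E$. Let $g$ be standard normal. Then*
$$\frac1{\sigma\sqrt k}\log\frac{\mathrm{RSE}_k}{\mathrm{RSE}_k^{\rm seq}}\Rightarrow\frac{|g|}{\sqrt2},\qquad \frac1{\sigma\sqrt k}\log\frac{\mathrm{RSE}_k}{\mathrm{RSE}_k^{\rm sh}}\Rightarrow\sqrt2\,|g|.$$
*Moreover, w.o.p. every choice of $V_1,\dots,V_k\in S$ in Algorithm 1, even an adaptive one, gives a relative error of at least $e^{-C\log^2k}\,\mathrm{RSE}_k^{\rm sh}$. Here $C$ may also depend on $E$.*

*Proof.* By (3.9), every choice of column blocks satisfies
$$\|X^{(k)}-X^*\|_F\ge\min_V\|\Pi_1(1,k]L_{U_1}EP_V\|_F.$$
By (3.3), its log relative error is at least $\Lambda_1(k)-C\log^2k$ w.o.p.

For the shared method, $\Lambda_2=\Lambda_1$, so $G_2(k)=\Lambda_1(k)$. The upper bound of Theorem 3.6 then gives, w.o.p.,
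$$\log\mathrm{RSE}_k^{\rm sh}=\Lambda_1(k)+O(\log^2k).$$
This proves the last assertion.

Write $\Pi_r=\Pi_r(0,k]$, now as ordinary matrices. The sequential method has error
$$\Pi_1E+E\Pi_2^T-\Pi_1E\Pi_2^T.$$
By (3.3), the first two terms have log norms $\Lambda_1(k)+O(\log^2k)$ and $\Lambda_2(k)+O(\log^2k)$ w.o.p. The third has norm at most $e^{\Lambda_1(k)+\Lambda_2(k)}\|E\|_F$. By Lemma 3.3, $|\Lambda_1(k)-\Lambda_2(k)|\ge k^{1/3}$ with probability tending to one. One term then dominates, so
$$\log\mathrm{RSE}_k^{\rm seq}=\max\{\Lambda_1(k),\Lambda_2(k)\}+O(\log^2k).$$

Let $W=(W_1-W_2)/\sqrt2$ and $W^*=\max_{[0,1]}W$. Then
$$\Xi/\sigma=W_2(1)+\sqrt2\,W^*=W_1(1)+\sqrt2\,\big(W^*-W(1)\big).$$
By Lemma 3.4 and (3.8), the two limits in the theorem are, respectively,
$$\sqrt2\min\{W^*,\,W^*-W(1)\}\qquad\text{and}\qquad\sqrt2\,\big(W^*-W(1)\big).$$
By the reflection principle, $(W^*,W^*-W(1))$ has density $\sqrt{2/\pi}\,(x+y)e^{-(x+y)^2/2}$ on $x,y>0$. Each coordinate has the law of $|g|$. Their minimum exceeds $z$ with probability
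$$\sqrt{2/\pi}\int_z^\infty e^{-(x+z)^2/2}\,dx=\mathbb P(|g|>2z).$$
This gives both limits. ∎

**Remark 3.9.** The loss in Theorem 3.8 does not appear in the mean square, even if the exact rate is used in place of (2.1). That rate, for the one-sided method, is the norm $\rho$ of the self-adjoint map $M\mapsto\mathbb E[L_UML_U]$. We have $\mathbb E\|\Pi_t\|_F^2\le n\rho^t$. For $B=A^T$, (3.6) and Cauchy–Schwarz therefore give $\mathbb E\,\mathrm{RSE}_k^2\le n^2(k+1)^2\rho^k$. The loss is polynomial in the mean square but of order $\exp(\Theta(\sqrt k))$ in a typical run.

**Remark 3.10.** For $d=2$ and $\lambda_1\ne\lambda_2$, the limit $\Xi$ is Gaussian and depends only on the slower direction. In the setting of Theorem 3.8, diagonalizing a $2\times2$ matrix shows that $\Xi$ has the law of $\sigma(g+\chi_3)/\sqrt2$. Here $\chi_3$ is the length of an independent standard Gaussian vector in $\mathbb R^3$. The mean is $2\sigma/\sqrt\pi$. The shared method has a centered Gaussian limit and needs only one pseudoinverse per step.

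## 4. Examples

The following examples are analytic and involve no computation.

**Example 4.1.** Let $A$ have the rows $(\cos\phi,\sin\phi)$ for $\phi=0,\pi/3,2\pi/3$, sampled singly and uniformly. Take $B=A^T$ and $X^{(0)}=0$, and let $X^*$ be the matrix of ones. All hypotheses of Theorem 3.8 hold.

Each change of row halves $\|\Pi_t\|_2$, and changes occur independently with probability $2/3$. Thus $\lambda=\frac23\log2$ and $\sigma=\frac{\sqrt2}3\log2$, and
$$\frac{\log_2\mathrm{RSE}_k+2k/3}{\sqrt k}\Rightarrow\frac{g+\chi_3}{3}.$$
The bound (2.1) gives only the root mean square rate $2^{-k/2}$. The base-two logarithms of the losses against the sequential and shared methods are asymptotically distributed as $\sqrt k|g|/3$ and $2\sqrt k|g|/3$.

**Example 4.2.** Let $A$ and $B$ be Gaussian, and let $X^*$ be the matrix of ones, as in the first experiment of [21]. For partitions as in Proposition 2.2, both directions are almost surely regular. With $X^{(0)}=0$, the conditions on $E$ also hold almost surely. Theorems 3.6 and 3.7(a,b) therefore apply to almost every instance, and Theorem 3.8 applies when $B=A^T$ and $T=S$.

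**Example 4.3.** For Bézier surface fitting, take $m\ge n\ge2$, nodes $0<x_1<\dots<x_m<1$, and
$$A_{ij}=\binom{n-1}{j-1}x_i^{j-1}(1-x_i)^{n-j}.$$
This is a positively scaled Vandermonde matrix in the variables $x_i/(1-x_i)$, so all its minors are positive. For single rows, (R1) and (R2) follow.

Take $U_*=\{1\}$ and $b_i=L_*A_{i,:}^T$ for $i\ge2$. These vectors span $N_*$, and the Cauchy–Binet formula gives
$$b_i^Tb_j=\det\big(A_{\{1,i\},:}A_{\{1,j\},:}^T\big)/\|A_{1,:}\|^2>0.$$
Each $K_{\{i\}}$ is a positive multiple of $b_ib_i^T$. A nonzero invariant subspace contains one $b_i$, and hence all of them, which gives (R3). The theory thus covers the CME-RK method of [22] for every such choice of nodes.

## 5. Conclusions

For regular index sets, the log error of the ARBK method follows a last-passage time up to a polylogarithmic term. This determines the almost sure rate, the fluctuations and the limiting law of the iteration count. For $B=A^T$, independent sampling of the two sides causes a stretched-exponential loss, and sharing the block removes it.

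The results are asymptotic, and we have not quantified the dependence of the constants on $A$ and $B$. The effect on the iteration count is of order $\sqrt{\log(1/\epsilon)}$, so it may be small for large matrices at ordinary tolerances. Some hypothesis such as (R1) is needed, since mutually orthogonal blocks give finite termination. Unequal block sizes and sparse spline matrices that violate (R1) are not covered.
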